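# Shuffled Check-Ins: One Bit of Client Memory Separates Local from Central Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what can be learned with shuffled check-in, a distributed protocol in which anonymous clients decide at random, in each round, whether to send one report through a shuffler. The answer depends on a single bit of client memory. If clients keep no state between rounds, every differentially private protocol with $n$ clients and $\delta\le n^{-C\log n}$ can be simulated in the local model, with $n^{O(\log n)}$ users up to a factor nearly linear in the record length. This holds for arbitrary randomizers and any number of adaptive rounds, even when privacy is required against the server alone. If each client keeps one bit, every symmetric central mechanism with finite output can be implemented with no loss in privacy. Learning $d$-bit parities therefore takes $2^{\Omega(\sqrt d)}$ stateless clients, but only $O(d)$ clients with one bit each. For stateless protocols certified by Rényi composition, we obtain the tight bound $\tilde\Theta(2^{d/2})$.

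## 1 Introduction

Differential privacy (DP) in federated learning comes with a choice of whom to trust. A central curator can privately learn any finite concept class from a logarithmic number of examples. The local model needs no curator, but is polynomially equivalent to the statistical query (SQ) model, in which a class as simple as parities requires exponential resources [17, 18].

The shuffle model [9, 11] lies between the two. Liew, Hasegawa and Takahashi [19] proposed *shuffled check-in* as a way to use it with as little trust as possible, building on the self-sampling protocol of [13]. The server never addresses a particular client. In every round, each client tosses a coin and, on heads, sends one freshly randomized report to the shuffler. Clients remember nothing from one round to the next.

The analysis in [19] bounds the privacy cost of a given protocol of this kind. It does not say how close the best such protocol can come to a curator. There is reason to expect a great deal from it, since the server may question the same clients indefinitely, and general interactive shuffle protocols can emulate a curator in two rounds [5].

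This leads to our question: *can privacy amplification via shuffled check-ins accomplish tasks that are out of reach of the local model, and if not, what is missing?*

### 1.1 Our contribution

The missing resource is one bit of memory. Informally, Theorems 1 and 2 say that

$$\text{stateless check-in}\ \approx\ \text{local model},\qquad\quad \text{check-in with one bit}\ =\ \text{central model},$$

where $\approx$ allows a quasi-polynomial change in the number of users. The highlights are as follows.

- *A limit on all stateless protocols* (Section 3). The server's entire view can be simulated from statistical queries, for every data distribution. The only assumption is that this view is $(\epsilon,\delta)$-DP with quasi-polynomially small $\delta$. The number of rounds does not appear in the bound.
- *Universality with one bit* (Section 4). Identical anonymous clients with one-bit memories and one-bit reports can implement any symmetric mechanism with finite output, at any check-in rate. The server's view is exactly a post-processing of the mechanism's output.
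- *A tight bound under Rényi accounting* (Section 5). When privacy is certified by adding per-round Rényi guarantees, as in [19], learning parities takes $\tilde\Theta(2^{d/2})$ clients. No better randomizer or sharper per-round analysis can change this.

### 1.2 Related work on the power of shuffling

Known lower bounds rely on assumptions that we do not make. One round with one message reduces to local DP [9]. The bounds of [5, 8] allow several messages, but deteriorate as their number grows. The closest result is due to Cheu and Ullman [10], who show that agnostically learning parities takes $\Omega(2^{d/2})$ users. It concerns one-round protocols that are *robust*, meaning private even if a constant fraction of users withdraw. We adopt their hybrid argument over users and, in Section 5 only, their dilution of the data distribution.

Asi et al. [2] study selection through federated aggregation using mutual information bounds. Abbe et al. [1] simulate gradient methods by statistical queries when the gradients are too coarse to resolve sampling error. In our setting the server can measure the sample more accurately than the sampling error, and the unshuffled reports of a client may determine its record.

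On the positive side, Ishai et al. [16] obtain secure summation from anonymity. Beimel et al. [5] compute any functionality in two shuffle rounds with an honest majority, and Bitansky et al. [7] give statistical additive randomized encodings for all functions. These constructions let a client generate many correlated messages, with no one-bit limit on its storage. Our construction borrows from [16] the idea of keeping a secret in a sum of shares.

Recent work on privacy accounting [15, 20] sharpens the guarantees of particular mechanisms and is complementary to ours.

## 2 Problem Setup and Preliminaries

**Problem setup.** There are $n\ge2$ clients with records $D=(x_1,\dots,x_n)$ in a finite set $\mathcal X$. A protocol $\Pi$ runs for any finite number of rounds. In round $t$ the server broadcasts a check-in rate $\gamma_t$ and a randomizer $\mathcal A_t$, chosen from everything it has seen. Each client checks in independently with probability $\gamma_t$ and then sends one report. The server receives the reports in uniformly random order. Its whole view, including its own coins, is the *transcript* $\tau$.

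**Definition 1 (Client memory).** The protocol is *stateless* if a client's report is $\mathcal A_t(x_i)$, computed with fresh randomness. It has *one bit of memory* if each client also stores a bit $s_i$, and on checking in applies $\mathcal A_t$ to $(x_i,s_i)$ to obtain a report and a new bit. Clients that do not check in do nothing.

Algorithm 1 of [19] is stateless.

**Definition 2 (Privacy).** The protocol is $(\epsilon,\delta)$-DP if $\Pr_D[\tau\in A]\le e^\epsilon\Pr_{D'}[\tau\in A]+\delta$ for all events $A$ and all $D,D'$ differing in one record.

**Definition 3 (Statistical queries [18]).** An SQ algorithm with tolerance $\zeta$ accesses a distribution $P$ by choosing functions $q:\mathcal X\to[-1,1]$ and receiving $\mathbb E_Pq$ up to an arbitrary error of at most $\zeta$.

We write $\Pi(P)$ for the law of the transcript when $D\sim P^n$, and $\mathrm{TV}$ for total variation distance. A *feature map* $\Phi$ sends $\mathcal X$ into the unit ball of a Hilbert space, and $\Phi(P)=\sum_xP(x)\Phi(x)$. Implicit constants may depend on $\epsilon$ and on nothing else.

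The next lemma converts feature maps into simulations. It uses multiplicative weights in the manner of [12]. All proofs are in Appendix A.

**Lemma 1.** *Let $\alpha,\Delta\in(0,1)$. Suppose that every distribution $Q$ has a feature map $\Phi_Q$ such that, for all $P$,*

$$\|\Phi_Q(P)-\Phi_Q(Q)\|\le\Delta\quad\Longrightarrow\quad \mathrm{TV}(\Pi(P),\Pi(Q))\le\alpha. \tag{1}$$

*Put $\zeta=\Delta/(16\sqrt{2\log(80/\Delta)})$ and $U=1+2\zeta^{-2}\log|\mathcal X|$. Then an SQ algorithm with tolerance $\zeta$ and at most $U\lceil\log_2(U/\alpha)\rceil$ queries samples within total variation $2\alpha$ of $\Pi(P)$, for every $P$.*

## 3 Stateless Shuffled Check-in

We first limit how much a shuffler can hide. We then factorize the likelihood of the transcript and deduce the simulation.

**The likelihood.** Let an absent client send the symbol $\bot$, so that round $t$ has exactly $n$ reports $y_{t1},\dots,y_{tn}$. Let $R_t(\cdot\mid x)$ be the density of a report, including $\bot$. Given the server's coins, the transcript has density

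$$K(\tau\mid D)=\prod_tK_t(D),\qquad K_t(D)=\frac1{n!}\sum_{\pi\in S_n}\prod_{i=1}^nR_t(y_{t\pi(i)}\mid x_i). \tag{2}$$

### 3.1 A converse to amplification

Fix any record $o\in\mathcal X$. With the convention $0/0=1$, define the following functions of the transcript:

$$r_{tj}(x)=\frac{R_t(y_{tj}\mid x)}{R_t(y_{tj}\mid o)}\in[0,\infty],\qquad V_t(x)=\sum_{j=1}^n\min\{1,(r_{tj}(x)-1)^2\},\qquad V(x)=\sum_tV_t(x).$$

**Lemma 2.** *For $\eta\in(0,1)$ there is $M_0=\mathrm{poly}(n/\eta)$ such that every stateless $(\epsilon,\delta)$-DP protocol satisfies $\Pr_D[V(x)>M_0]\le\eta+(n+2)\delta$ for all $D$ and $x$.*

Thus the total sensitivity of the reports to a record is polynomial in $n$, however long the protocol runs.

### 3.2 Factorizing the likelihood

Write $D=(x,b)$, where $b\in\mathcal X^{n-1}$ lists the other clients' records.

**Lemma 3.** *For $\beta\in(0,1/2)$ there is $B=\exp(O(\log^2(n/\beta)))$ with the following property. Let $\Pi$ be stateless and $(\epsilon,\delta)$-DP with $\delta\le B^{-2}$. Then there are feature maps $\Psi_\tau$ and vectors $\xi_\tau(b)$ of norm at most $B$ such that, for all $x$ and $b$,*

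$$\int\big|K(\tau\mid x,b)-K(\tau\mid o,b)\,\langle\xi_\tau(b),\Psi_\tau(x)\rangle\big|\,d\tau\le\beta. \tag{3}$$

**Remark 1.** The map $\Psi_\tau$ depends on the transcript alone. The other records affect how these features are weighted, but not which features of $x$ are examined. A curator is under no such restriction.

### 3.3 Simulation in the local model

**Theorem 1 (Stateless check-in).** *For every $\epsilon>0$ there is a constant $C$ with the following property. Let $\alpha\in(0,1/2)$ and $\Delta=\exp(-C\log^2(n/\alpha))$. For every stateless $(\epsilon,\delta)$-DP protocol with $\delta\le\Delta$ and every $Q$, there is a feature map $\Phi_Q$ satisfying (1).*

Lemma 1 turns this into an SQ algorithm. Each of its queries can be answered by averaging Laplace-perturbed values from fresh users, which gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a $1$-locally private protocol with $\exp(O(\log^2(n/\alpha)))\cdot\tilde O(\log|\mathcal X|)$ users, each reporting once, that samples within total variation $3\alpha$ of $\Pi(P)$ for every $P$.*

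**Corollary 2.** *Suppose a stateless $(\epsilon,\delta)$-DP protocol learns $d$-bit parities from uniform examples, with error below $1/4$ and success probability $2/3$. Then*

$$n\ge\exp\Big(\Omega\big(\sqrt{\min\{d,\log(1/\delta)\}}\big)\Big).$$

## 4 Shuffled Check-in with One Bit of Memory

A mechanism is *symmetric* if its output law does not depend on the order of the records. Randomly permuting the input makes any mechanism symmetric. This preserves its privacy and its behavior on i.i.d. data.

**Theorem 2 (One bit is universal).** *Let $\mathcal M$ be a symmetric randomized mechanism on $\mathcal X^n$ with finitely many outputs. Let $\gamma\in(0,1]$ and $\eta>0$. There is a protocol with check-in rate $\gamma$, one-bit reports and one bit of memory, together with a randomized map $\mathrm{Sim}$ and a decoder $\mathrm{Dec}$, such that:*

1. *on every dataset $D$, the transcript has exactly the law of $\mathrm{Sim}(\mathcal M(D))$;*
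2. *$\Pr[\mathrm{Dec}(\mathrm{Sim}(Y))=Y]\ge1-\eta$ for every output $Y$.*

The protocol inherits every privacy guarantee of $\mathcal M$, whether pure, approximate or Rényi. A finite class $\mathcal C$ has an $\epsilon$-DP learner that reaches any fixed error and confidence from $O(\log|\mathcal C|)$ examples [17].

**Corollary 3.** *With one bit of memory, $O(\log|\mathcal C|)$ clients learn $\mathcal C$ to any fixed error and confidence under pure $\epsilon$-DP. In particular, $O(d)$ clients learn parities.*

**Remark 2.** The clients jointly hold one real number, the bias of the product of their bits. Local updates add product functions of the records to this number. Anonymity is used to cancel every other correlation among the bits, so that revealing them discloses only one biased coin.

## 5 Lower Bound under Rényi Accounting

Let $\epsilon_t$ be the largest Rényi divergence of order $2$ between the outputs of round $t$ on two adjacent datasets. A stateless protocol has *Rényi budget* $\epsilon$ if $\sum_t\epsilon_t\le\epsilon$ along every transcript. Rényi divergence increases with the order, so this covers any valid per-round accountant at any order $\lambda\ge2$.

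For a distribution $P$, let $P^\circ=\frac56\delta_o+\frac16P$ be its dilution by the fixed record $o$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every stateless protocol with Rényi budget $\epsilon$ and every $Q$, there is a feature map $\Phi_Q$ such that, for all $P$,*

$$\mathrm{TV}\big(\Pi(P^\circ),\Pi(Q^\circ)\big)\le Cn\sqrt{(e^{4\epsilon}-1)\log n}\;\|\Phi_Q(P)-\Phi_Q(Q)\|+e^{-n/18}.$$

**Corollary 4.** *At a constant Rényi budget, $\tilde\Theta(2^{d/2})$ stateless clients are necessary and sufficient to learn $d$-bit parities under every distribution, with error below $1/24$ and success probability $2/3$.*

**Remark 3.** The proof uses privacy only on the pairs $(o,\dots,o)$ and $(x,o,\dots,o)$. These are the pairs behind the Gaussian lower bound of [19]. They need not be the worst case for privacy, yet they already limit what an adaptive protocol can learn.

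## 6 Discussions

**Dropouts.** The proofs of Theorems 1 and 3 allow arbitrary report laws $R_t$. They therefore cover independent dropouts, including those whose rate depends on the record.

**What counts as memory.** A persistent secret key is memory. Declaring the key to be part of the record does not evade Theorem 1, because DP must then hold for every fixed value of all the keys.

**Limitations.** Our results concern the number of clients, not running time. The protocol of Theorem 2 uses a very large number of rounds. It protects against the server, but is not claimed to protect against colluding clients. Theorem 1 needs a smaller $\delta$ than the value $1/n$ used in the experiments of [19]. Theorem 3 has no such condition, but assumes Rényi accounting and a diluted population.

## 7 Conclusion

Stateless shuffled check-in stays within a quasi-polynomial of the local model, and one bit per client raises it to the central model.

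Two problems remain open. We do not know whether Theorem 1 holds with polynomial overhead and polynomially small $\delta$. We also do not know how much client memory is needed to emulate an efficient curator in polynomially many rounds.

## A Proofs

### A.1 Proof of Lemma 1

The algorithm maintains a distribution $Q$, initially uniform. Since $\mathcal X$ is finite, we may take $\Phi_Q$ to be finite-dimensional. Put $w=\sqrt{2\log(80/\Delta)}$.

A *trial* draws a standard Gaussian vector $g$ and queries $q(x)=\langle g,\Phi_Q(x)\rangle/w$, clipped to $[-1,1]$. If the answer differs from $\mathbb E_Qq$ by more than $2\zeta$, the algorithm reweights $Q$ by $e^{\pm\zeta q}$, using the sign of the difference. After $\lceil\log_2(U/\alpha)\rceil$ consecutive trials without an update, it outputs a sample of $\Pi(Q)$.

At an update the true difference exceeds $\zeta$. By Hoeffding's lemma, $\mathrm{KL}(P\|Q)$ then drops by at least $\zeta^2/2$. It starts at no more than $\log|\mathcal X|$, so at most $U$ distributions are visited.

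Suppose $\|\Phi_Q(P)-\Phi_Q(Q)\|>\Delta$. Then $|\langle g,\Phi_Q(P)-\Phi_Q(Q)\rangle|\ge\Delta/2$ with probability at least $0.6$. Clipping each $\langle g,\Phi_Q(x)\rangle$ at $\pm w$ changes this quantity by at most $2e^{-w^2/2}=\Delta/40$ in expectation, hence by more than $\Delta/4$ with probability at most $0.1$. So with probability at least $1/2$ we have $|\mathbb E_Pq-\mathbb E_Qq|\ge4\zeta$, which forces an update.

The algorithm therefore stops at such a $Q$ with total probability at most $\alpha$. In every other case (1) applies. ∎

### A.2 Proof of Lemma 2

**One round.** Fix the past. Write $R_z=R_t(\cdot\mid z)$ and $S=\sum_iR_{x_i}$. Let $D^z$ be $D$ with $x_1$ replaced by $z$, and put

$$H_t(z)^2=\int\big(\sqrt{K_t(D)}-\sqrt{K_t(D^z)}\big)^2,\qquad f=\frac{R_z-R_{x_1}}{S+R_z},\qquad \Gamma_z=\int\frac{(R_z-R_{x_1})^2}{S+R_z}.$$

Since $|f|\le1$, we have $\Gamma_z\le2$. The statistic $F=\sum_jf(y_{tj})$ is a sum of independent terms, one per client. Its means under $D$ and $D^z$ differ by $\Gamma_z$. Both variances are at most $\int f^2(S+R_z)=\Gamma_z$.

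Let $c$ be the midpoint of the two means. Cauchy–Schwarz gives

$$\Gamma_z^2\le H_t(z)^2\big(2\mathbb E_D(F-c)^2+2\mathbb E_{D^z}(F-c)^2\big)\le H_t(z)^2(4\Gamma_z+\Gamma_z^2).$$

Hence $\Gamma_z\le6H_t(z)^2$.

Let $\mathcal Z=\{x,o,x_1,\dots,x_n\}$, and set $m=\max_{z\in\mathcal Z}|R_z-R_{x_1}|$ pointwise. Then $R_o\ge S/n-2m$ and $|R_x-R_o|\le2m$. Where $S>0$ and $m\le S/(4n)$, this gives $|R_x/R_o-1|\le4nm/S$. Therefore, at every point,

$$S\min\{1,(R_x/R_o-1)^2\}\le16n^2\min\{S,m^2/S\}\le\frac{32n^2m^2}{S+m}.$$

Also $S+R_z\le2(S+m)$ for $z\in\mathcal Z$. Integrating,

$$\mathbb E_D[V_t(x)\mid\text{past}]\le64n^2\sum_{z\in\mathcal Z}\Gamma_z\le384n^2\sum_{z\in\mathcal Z}H_t(z)^2. \tag{4}$$

**All rounds.** Let $p,p'$ be the transcript densities under $D,D^z$. The Hellinger affinity of round $t$ is $1-H_t(z)^2/2$. Integrating from the last round backward gives

$$\int\sqrt{pp'}\,\exp\Big(\frac12\sum_tH_t(z)^2\Big)\le1.$$

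Pointwise, $p\le(p-e^\epsilon p')_++e^{\epsilon/2}\sqrt{pp'}$, and the first term integrates to at most $\delta$. Thus

$$\Pr_D\Big[\sum_tH_t(z)^2>w\Big]\le\delta+e^{(\epsilon-w)/2}.$$

Take $w=\epsilon+2\log(2(n+2)/\eta)$ and $W=384n^2(n+2)w$. The conditional means in (4) sum to at most $W$, except with probability $\eta/2+(n+2)\delta$.

Stop the sum $\sum_tV_t(x)$ just before the sum of its conditional means would exceed $W$. The stopped sum has expectation at most $W$. Markov's inequality proves the lemma with $M_0=2W/\eta$. ∎

### A.3 Proof of Lemma 3

Put $L=\log(n/\beta)$ and $\ell=\epsilon+1$. For given $x,b$, let $\mu$ and $\mu'$ be the transcript laws on $(o,b)$ and $(x,b)$. Define

$$1+u_t=\frac{K_t(x,b)}{K_t(o,b)},\qquad Z=\prod_t(1+u_t),\qquad p_k=\sum_tu_t^k.$$

We approximate $Z$ by a polynomial in the $p_k$, and then factorize each $p_k$.

**Step 1: the likelihood ratio stays bounded.** Let $\mathcal E$ be the event that all partial products of $Z$ lie in $[e^{-\ell},e^\ell]$. Let $A$ be the event that they first leave this interval upward. Then $\mu(A)\le e^{-\ell}\mu'(A)$, while privacy gives $\mu'(A)\le e^\epsilon\mu(A)+\delta$. So both probabilities are at most $2\delta$. The downward case is symmetric, and hence

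$$\mu(\mathcal E^c)\le4\delta,\qquad\mu'(\mathcal E^c)\le4\delta. \tag{5}$$

On $\mathcal E$, every $u_t$ lies in $I=[e^{-2\ell}-1,e^{2\ell}-1]$. Since $(1+u/2)^2/(1+u)=1+u^2/(4(1+u))$, there is $c>0$ such that $e^{cu^2}\sqrt{1+u}\le1+u/2$ on $I$.

Moreover $\mathbb E_\mu[u_t\mid\text{past}]\le0$, so $\mathbb E_\mu\prod_t(1+u_t/2)\le1$. As $\sqrt Z\ge e^{-\ell/2}$ on $\mathcal E$, we obtain

$$\mathbb E_\mu[e^{cp_2}\mathbf 1_{\mathcal E}]\le e^{\ell/2}. \tag{6}$$

**Step 2: polynomial approximation.** For $u\in I$ and complex $s$ near $[0,1]$, write

$$\log(1+su)-s\log(1+u)=s(1-s)u^2\vartheta(s,u).$$

The left side is analytic. It vanishes at $s=0$, at $s=1$, and to second order at $u=0$. So $\vartheta$ is continuous. Let $\kappa$ be the maximum of $|\vartheta|$ on $[0,1]\times I$, and define the entire function

$$G(s)=e^{-\kappa s(1-s)p_2}\prod_t(1+su_t)=\sum_{m\ge0}G_ms^m.$$

Note that $G(1)=Z$.

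The quantity $s(1-s)(\vartheta(s,u)-\kappa)$ is nonpositive on $[0,1]\times I$. By compactness, its real part is at most $c$ on $\Omega\times I$, for a complex neighborhood $\Omega\subset\{|s|<2\}$ of $[0,1]$ that depends only on $\epsilon$. On $\mathcal E$, therefore,

$$|G(s)|\le e^{2\ell+cp_2}\qquad\text{for all }s\in\Omega.$$

We now change variables as in Barvinok's interpolation method [4]. For $v\in(0,1)$, let

$$\varphi(w)=\frac{\log(1-vw)}{\log(1-v)},\qquad \varrho=\frac{1+v}{2v}>1.$$

Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|w|\le\varrho$, the numerator has real part in $[\log\frac{1-v}2,\log2]$ and imaginary part in $[-\frac\pi2,\frac\pi2]$. Fix $v$ close enough to $1$ that $\varphi$ maps this disc into $\Omega$.

Let $\mathcal P$ be the degree-$J$ Taylor polynomial of $G\circ\varphi$, evaluated at $w=1$. By Cauchy's estimates,

$$\mathcal P=\sum_{m\le J}\lambda_mG_m,\qquad|\lambda_m|\le(J+1)2^m, \tag{7}$$

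where the real numbers $\lambda_m$ depend only on $\epsilon$ and $J$. The same estimates give $|Z-\mathcal P|\le e^{2\ell+cp_2}\varrho^{-J}/(\varrho-1)$ on $\mathcal E$. By (6), some $J=O(L)$ achieves

$$\mathbb E_\mu\big[|Z-\mathcal P|\mathbf 1_{\mathcal E}\big]\le\beta/3. \tag{8}$$

**Step 3: one round is an inner product.** Fix $\tau$, and take $M_0$ from Lemma 2 with $\eta=\beta/(6n)$. Call $x$ *good* if $V(x)\le M_0$. Call $b$ *good* if all its entries are good and $K(\tau\mid o,b)>0$.

Consider a good $b$ and a round $t$. Abbreviate $R_j(x)=R_t(y_{tj}\mid x)$ and $r_j=r_{tj}$. Expanding (2) over the report of the first client gives

$$1+u_t=\sum_jc_jR_j(x),$$

where the $c_j\ge0$ do not depend on $x$. The numbers $q_j=c_jR_j(o)$ sum to one.

Let $\omega_t=\sum_iV_t(b_i)$. Call the round *light* if $\omega_t\le1/(16n^2)$, and *heavy* otherwise. Since $\sum_t\omega_t\le nM_0$, there are at most $16n^3M_0$ heavy rounds.

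In a light round, $|r_j(b_i)-1|\le\sqrt{\omega_t}\le1/(4n)$ for all $i,j$. Every $R_j(o)$ is then positive, because otherwise $K_t(o,b)=0$. Each $q_j$ is proportional to the permanent of the matrix $(r_{j'}(b_i))$ with column $j$ removed. These permanents lie between $(n-1)!(1-\sqrt{\omega_t})^{n-1}$ and $(n-1)!(1+\sqrt{\omega_t})^{n-1}$. Hence $|\log(nq_j)|\le2.2\,n\sqrt{\omega_t}$, which gives

$$q_j\ge\frac1{2n},\qquad\Big|q_j-\frac1n\Big|\le4\sqrt{\omega_t}. \tag{9}$$

Put $\Lambda=2ne^{2\ell}$. We define two vectors with coordinates $(j,*)$ and $(j,k)$, where $j\le n$ and $k\in\mathbb Z$. Entries not mentioned are zero.

- The vector $\psi_t(x)$ has entry $r_j(x)-1$ at $(j,*)$ if $r_j(x)\le\Lambda$. Otherwise it has entry $2^{-k}(R_j(x)-R_j(o))$ at $(j,k)$, for the unique $k$ that puts this value in $(1/2,1]$.
- The vector $a_t(b)$ has entry $q_j$ at $(j,*)$. If the round is heavy, it also has entry $2^kc_j$ at every $(j,k)$ with $2^kc_j\le2e^{2\ell}$.

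Let $\tilde u_t=\langle a_t(b),\psi_t(x)\rangle$. We claim that $\tilde u_t=u_t$ whenever $1+u_t\le e^{2\ell}$.

Indeed, $u_t=\sum_jc_j(R_j(x)-R_j(o))$. A term with $r_j(x)\le\Lambda$ equals $q_j(r_j(x)-1)$. Now suppose $r_j(x)>\Lambda$. Since $c_jR_j(x)\le e^{2\ell}$, the first inequality in (9) forces the round to be heavy. The relevant $k$ satisfies $2^kc_j\le2c_jR_j(x)\le2e^{2\ell}$, so this term is reproduced as well.

Let $a^\circ$ have entries $1/n$ at the coordinates $(j,*)$, so that $\|a^\circ\|\le1$. In a light round, $\|a_t(b)-a^\circ\|^2\le16n\omega_t$ by (9). In a heavy round it is at most $1+6ne^{4\ell}$, by summing a geometric series. Also $\|\psi_t(x)\|^2\le\Lambda^2V_t(x)$. So for good $b$ and $x$, and some $M_1=\mathrm{poly}(n/\beta)$,

$$\sum_t\|a_t(b)-a^\circ\|^2\le M_1^2,\qquad\sum_t\|\psi_t(x)\|^2\le M_1^2. \tag{10}$$

**Step 4: factorizing the polynomial.** For a matrix $F(b,x)$, let $\|F\|$ be the least value of $\max_b\|\xi(b)\|\cdot\max_x\|\Psi(x)\|$ over factorizations $F(b,x)=\langle\xi(b),\Psi(x)\rangle$. This is the $\gamma_2$ norm [6], and it bounds every entry of $F$. Direct sums show that it is subadditive. Tensor products show that it is submultiplicative under entrywise multiplication. We use only these explicit constructions, so all vectors are measurable in $\tau$.

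Put $\tilde p_k=\sum_t\tilde u_t^k$ and $\pi_k(x)=\sum_t\langle a^\circ,\psi_t(x)\rangle^k$. Then

$$\tilde p_k=\pi_k(x)+\Big\langle\bigoplus_t\big(a_t(b)^{\otimes k}-(a^\circ)^{\otimes k}\big),\ \bigoplus_t\psi_t(x)^{\otimes k}\Big\rangle.$$

By (10), the second term has norm at most $k(1+M_1)^{k-1}M_1^{k+1}$ on good rows and columns. For $k\ge2$, we also have $|\pi_k(x)|\le M_1^k$.

For $k=1$, suppose that $b$ and $x$ are good and $\mathcal E$ holds. Then $\tilde u_t=u_t$ for all $t$, so $p_2\le(1+M_1)^2M_1^2$. Since $|u-\log(1+u)|=O(u^2)$ on $I$, we have $|p_1|\le\ell+O(p_2)$. Thus

$$|\pi_1(x)|\le|p_1|+M_1^2\le M_2$$

for some $M_2=\mathrm{poly}(n/\beta)$.

Let $\mathcal R_\tau$ be the rectangle of pairs $(b,x)$ with $b$ good, $x$ good and $|\pi_1(x)|\le M_2$. On this rectangle, $\|\tilde p_k\|\le M^k$ for all $k\ge1$, where $1\le M=\mathrm{poly}(n/\beta)$.

Define $\tilde G$ and $\tilde{\mathcal P}$ by substituting $\tilde u_t$ for $u_t$. As formal power series,

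$$\tilde G(s)=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}}k\tilde p_ks^k-\kappa s(1-s)\tilde p_2\Big).$$

So $\|\tilde G_m\|$ is at most the $m$th coefficient of $\exp\big(\sum_{k\ge1}M^ks^k+\kappa(s+s^2)M^2\big)$. Evaluating this series at $s=1/(2M^2)$ gives $\|\tilde G_m\|\le e^{1+\kappa}(2M^2)^m$. By (7),

$$\|\tilde{\mathcal P}\|\le(J+1)^2e^{1+\kappa}(4M^2)^J\le B$$

for some $B=\exp(O(L^2))$, which we also take to be at least $100n^2/\beta$.

Extend $\tilde{\mathcal P}$ by zero outside $\mathcal R_\tau$, and factorize it as $\langle\xi_\tau(b),\Psi_\tau(x)\rangle$ with $\|\xi_\tau(b)\|\le B$ and $\|\Psi_\tau(x)\|\le1$.

**Step 5: the error.** Fix $x$ and $b$ again. Let $\mathcal G$ be the event that $\mathcal E$ holds and all $n$ records in $(x,b)$ are good. There are three cases:

- On $\mathcal G$, we have $(b,x)\in\mathcal R_\tau$ and $\tilde{\mathcal P}=\mathcal P$.
- On $\mathcal E\setminus\mathcal G$, we have $\tilde{\mathcal P}=0$.
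- On $\mathcal E^c$, we have $|\tilde{\mathcal P}|\le B$.

By (5), (8) and Lemma 2, the left side of (3) is at most

$$\frac\beta3+\mu'(\mathcal G^c)+B\mu(\mathcal E^c)\le\frac\beta3+\frac\beta6+\big(4+n(n+2)+4B\big)\delta\le\beta.\qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 2

Apply Lemma 3 with $\beta=\alpha/(6n)$. Choose $C$ so that $\Delta\le\min\{B^{-2},(\beta/B)\sqrt{\alpha/2}\}$. Let $\Phi_Q(x)$ be the function $\tau\mapsto\Psi_\tau(x)$, viewed in the Hilbert-valued space $L^2(\Pi(Q))$. This is a feature map, and it does not depend on $P$.

Suppose $\|\Phi_Q(P)-\Phi_Q(Q)\|\le\Delta$, and let

$$\mathcal S=\{\tau:\|\Psi_\tau(P)-\Psi_\tau(Q)\|\le\beta/B\}.$$

By Markov's inequality, $\Pi(Q)(\mathcal S^c)\le\alpha/2$.

Fix an event $A$ and the records $b$ of all clients but one. By (3), changing the remaining client's distribution from $Q$ to $P$ changes the probability of $A\cap\mathcal S$ by at most

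$$2\beta+\int_{\mathcal S}K(\tau\mid o,b)\,\big|\langle\xi_\tau(b),\Psi_\tau(P)-\Psi_\tau(Q)\rangle\big|\,d\tau\le3\beta.$$

The likelihood is symmetric in the clients, so we can average over $b$ and change the clients one at a time. This yields

$$\Pi(Q)(A)\le\alpha/2+\Pi(P)(A)+3n\beta=\Pi(P)(A)+\alpha,$$

which proves Theorem 1.

For Corollary 2, take $\alpha=1/3$. If $\delta>\Delta$, then $C\log^2(3n)>\log(1/\delta)$ and we are done.

Otherwise let $Q$ be uniform on labeled examples $(z,y)\in\{0,1\}^d\times\{0,1\}$. The parity $\theta$ gives the distribution $P_\theta=(1+\chi_\theta)Q$, where $\chi_\theta(z,y)=(-1)^{y+\theta\cdot z}$. These characters are orthonormal, so Bessel's inequality gives

$$\sum_\theta\|\Phi_Q(P_\theta)-\Phi_Q(Q)\|^2\le1. \tag{11}$$

Hence $\mathrm{TV}(\Pi(P_\theta),\Pi(Q))\le1/3$ for all but $\Delta^{-2}$ values of $\theta$. By Parseval's identity, a hypothesis has error below $1/4$ for at most four parities. Averaging the success probability over $\theta$ gives

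$$2/3\le1/3+(\Delta^{-2}+4)2^{-d}.$$

It follows that $\log^2(3n)=\Omega(d)$. ∎

### A.5 Proof of Theorem 2

We represent stored bits as $s_i\in\{\pm1\}$.

**The basic step.** A step is specified by numbers $a,a'$ and functions $f,f'$ on $\mathcal X$, with $|a|+|f|\le1$ and $|a'|+|f'|\le1$. A client that checks in sends a fresh uniform bit.

- If it sent $1$, it redraws $s_i$ with mean $as_i+f(x_i)$.
- If it sent $0$, it redraws $s_i$ with mean $a's_i+f'(x_i)$.

We denote this step by $(a,f;a',f')$. It *succeeds* if $n$ reports arrive and exactly one of them is $1$.

The reports are independent of the records and of the previously stored bits. Given success, the sender of the $1$ is uniform and independent of the past. All laws below are conditional on $D$ and on the success of the steps so far.

Call the stored bits *clean with bias $\beta$* if their law is $2^{-n}(1+\beta\prod_is_i)$. Equivalently, $\mathbb E\prod_is_i=\beta$ and $\mathbb E\prod_{i\in S}s_i=0$ whenever $0<|S|<n$. The step $(0,0;0,0)$ makes the bits clean with bias zero.

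**Loading.** Let $g:\mathcal X\to[-1,1]$ and $w\in[-1,1]$. Apply the step $(\frac12,\frac12wg;\frac12,\frac12g)$ to clean bits of bias $\beta$. If client $j$ sent the $1$, the product of the new bits has mean

$$2^{-n}\,\mathbb E\Big[(s_j+wg(x_j))\prod_{i\ne j}(s_i+g(x_i))\Big]=2^{-n}\Big(\beta+w\prod_ig(x_i)\Big),$$

because all intermediate moments vanish.

**Cleaning.** For $1\le k<n$, consider the step $(-\frac{n-k}n,0;\frac kn,0)$. If $|S|=m\ge1$, it multiplies $\mathbb E\prod_{i\in S}s_i$ by

$$-\frac mn\cdot\frac{n-k}n\Big(\frac kn\Big)^{m-1}+\frac{n-m}n\Big(\frac kn\Big)^m=\Big(\frac kn\Big)^{m-1}\frac{k-m}n.$$

This factor is zero exactly when $m=k$. Running the steps $k=1,\dots,n-1$ therefore makes the bits clean, and multiplies the top moment by a nonzero constant.

Loading followed by cleaning thus maps clean bits of bias $\beta$ to clean bits of bias

$$\lambda\Big(\beta+w\prod_ig(x_i)\Big),$$

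where $\lambda\ne0$ depends only on $n$.

**A coin for any symmetric function.** By polarization, the functions $D\mapsto\prod_ig(x_i)$ span the symmetric functions on $\mathcal X^n$. Choose $g_1,\dots,g_N:\mathcal X\to[-1,1]$ that give a basis. Starting from bias zero, load and clean with each of them in turn. The resulting bias is

$$\sum_{k=1}^N\lambda^{N-k+1}w_k\prod_ig_k(x_i).$$

This expression is a linear bijection from $w\in\mathbb R^N$ onto the symmetric functions. So there is $c\in(0,1/2]$ such that, for every symmetric $F:\mathcal X^n\to[-1,1]$, some $w\in[-1,1]^N$ produces the bias $cF(D)$ for all $D$.

An *attempt for $F$* runs these steps, beginning with $(0,0;0,0)$, and is abandoned at the first failure. If all steps succeed, one more round follows in which the clients that check in send $s_i$.

If fewer than $n$ of these bits arrive, they are independent and uniform. If all $n$ arrive, we call the attempt *complete*. Their product is then a coin $z\in\{\pm1\}$ with mean $cF(D)$, and given $z$ the bits are uniform among strings with that product.

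Thus an attempt is complete with a positive probability that does not depend on $D$ or $F$. Its transcript can be generated from $z$ when it is complete, and without any data otherwise.

**From coins to mechanisms.** Encode the output $Y\sim\mathcal M(D)$ as a string of signs. Consider an ideal sequence of coins $z_1,z_2,\dots$ that are independent given $Y$, with $\mathbb E[z_t\mid Y]=cY_{j(t)}$. Here $j(t)$ cycles through the coordinates of $Y$. Define

$$F_t(D)=\mathbb E[Y_{j(t)}\mid D,z_1,\dots,z_{t-1}].$$

Since $c<1$, every coin history has positive probability under every $D$. So $F_t$ is a well-defined symmetric function into $[-1,1]$. The server knows this function once it has seen the earlier coins.

The protocol makes a fixed number of attempts. After $t-1$ complete attempts, it makes attempts for $F_t$. Its $t$th coin then has conditional mean $cF_t(D)$, exactly as in the ideal sequence. The real and ideal coins therefore have the same joint law.

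The map $\mathrm{Sim}(Y)$ draws ideal coins and generates the transcripts of the attempts from them. This proves the first claim.

The decoder takes a majority vote for each coordinate. With enough attempts, it recovers any given $Y$ with probability at least $1-\eta$. This proves the second claim. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

Put $P'=(\delta_o+P)/2$ and $Q'=(\delta_o+Q)/2$. To sample from $P^\circ$, declare a client *active* with probability $1/3$. Active clients draw from $P'$, and the others hold $o$.

Except with probability $e^{-n/18}$, the number $m$ of active clients is at most $n/2$. Condition on such an active set. Choose disjoint groups $H$ and $H'$, each of $h=\lfloor n/4\rfloor$ inactive clients.

**Cuts.** For a set $T$ of active clients, let $\mathbb E_T$ denote expectation when $T$ draws from $P'$ and the other active clients draw from $Q'$. Let $W(T,H)$ consist of $\tau$ and, for each round, the multiset of reports from $T\cup H$.

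The joint density of $W(T,H)$ and the records and reports of all other clients is a product of two factors. One belongs to those other clients. The second is a function of $W(T,H)$, and is the only one that involves the distribution of $T$. This is the rectangle property of communication protocols [3].

Consequently, switching $T$ from $Q'$ to $P'$ multiplies this density by a function $L_T$ of $W(T,H)$. The function does not depend on the other clients' distributions. It is finite because $Q'(o)>0$ and a finite Rényi budget forces $R_t(\cdot\mid x)\ll R_t(\cdot\mid o)$.

Fix $a=1/\log_2n$, and define

$$\mathcal H(T)=\min\{\mathbb E_\emptyset u^2+2a\,\mathbb E_\emptyset|v|:\ L_T-1=u+v\}.$$

The minimum is attained by taking $u$ to be $L_T-1$ clipped to $[-a,a]$. By symmetry, $\mathcal H(T)$ depends only on $|T|$, and is unchanged if $H'$ replaces $H$.

**Doubling.** We show that, for disjoint $T_1,T_2$ and an absolute constant $C_1$,

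$$\mathcal H(T_1\cup T_2)\le(2+C_1a)\big(\mathcal H(T_1)+\mathcal H(T_2)\big). \tag{12}$$

Write $L_{T_i}=1+u_i+v_i$ optimally. Put $\sigma_i=\mathbb E_\emptyset u_i^2$ and $\rho_i=\mathbb E_\emptyset|v_i|$. Let $v_1^+$ and $v_1^-$ be the positive and negative parts of $v_1$.

The clients in $T_1\cup H$ lie outside $T_2\cup H'$. So every function $F$ of $W(T_1,H)$ satisfies

$$\mathbb E_{T_2}F=\mathbb E_\emptyset[F(1+u_2'+v_2')],$$

where $(u_2',v_2')$ comes from $W(T_2,H')$ and has the same law as $(u_2,v_2)$. Since $|u_1|\le a$ and $v_1^-\le1$, this gives

$$\mathbb E_{T_2}u_1^2\le(1+a)\sigma_1+a^2\rho_2,\qquad\mathbb E_{T_2}v_1^-\le(1+a)\mathbb E_\emptyset v_1^-+\rho_2.$$

The ratio $L_{T_1}$ has mean one under both laws. Therefore

$$\mathbb E_{T_2}v_1=-\mathbb E_{T_2}u_1\le\mathbb E_\emptyset v_1+\sqrt{\sigma_1\sigma_2}+a\rho_2.$$

Using $|v_1|=2v_1^-+v_1$, we conclude that

$$\mathbb E_{T_2}|v_1|\le(1+2a)\rho_1+(2+a)\rho_2+\sqrt{\sigma_1\sigma_2}.$$

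Now let $W=W(T_1\cup T_2,H)$. For either $i$, it is determined by $W(T_i,H)$ and the reports from outside $T_i\cup H$. Let $\bar u_1,\bar v_1$ be conditional expectations given $W$ under $\mathbb E_{T_2}$. Let $\bar u_2,\bar v_2$ be conditional expectations given $W$ under $\mathbb E_\emptyset$. Switching first $T_2$ and then $T_1$ gives

$$L_{T_1\cup T_2}=\bar L(1+\bar u_1+\bar v_1),\qquad\text{where }\bar L=1+\bar u_2+\bar v_2.$$

Decompose $L_{T_1\cup T_2}-1=u+v$ with

$$u=\bar u_1\min\{\bar L,1+a\}+\bar u_2,\qquad v=\bar u_1(\bar L-1-a)_++\bar L\bar v_1+\bar v_2.$$

Jensen's inequality gives

$$\mathbb E_\emptyset u^2\le2(1+a)\mathbb E_{T_2}u_1^2+2\sigma_2,\qquad\mathbb E_\emptyset|v|\le\mathbb E_{T_2}|v_1|+(1+a)\rho_2.$$

Substituting the bounds above,

$$\mathcal H(T_1\cup T_2)\le2\sigma_1+2\sigma_2+2a(\rho_1+3\rho_2)+C_1a\big(\mathcal H(T_1)+\mathcal H(T_2)\big).$$

Averaging this with the same bound for $T_1$ and $T_2$ exchanged proves (12).

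Iterating (12) at most $\lceil\log_2n\rceil$ times gives $\mathcal H(T)\le C_2n^2\mathcal H(\{i\})$ for the whole active set $T$, with $C_2$ absolute. The transcript is part of $W(T,H)$, so the distance between its two laws is at most

$$\min\Big\{1,\ \frac12\sqrt{\mathcal H(T)}+\frac{\mathcal H(T)}{4a}\Big\}\le\sqrt{\mathcal H(T)/a}. \tag{13}$$

**One client.** Let $\mathbb E_o$ refer to the experiment in which client $i$ holds $o$ and the other active clients draw from $Q'$. Giving client $i$ the record $x$ multiplies the density of $W(\{i\},H)$ by

$$Z(x)=\prod_t\frac1{h+1}\sum_jr_{tj}(x),$$

where $j$ ranges over the reports from $H\cup\{i\}$.

Let $\chi_t^2$ be the $\chi^2$ divergence of $R_t(\cdot\mid x)$ from $R_t(\cdot\mid o)$. For the pair $(x,o,\dots,o)$ and $(o,\dots,o)$, the likelihood ratio of round $t$ is an average of $n$ i.i.d. ratios. Hence $1+\chi_t^2/n\le e^{\epsilon_t}$.

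Since $h+1\ge n/4$, the $t$th factor of $Z(x)$ has conditional mean one and conditional second moment at most $1+4\chi_t^2/n\le e^{4\epsilon_t}$. It follows that

$$\mathbb E_o(Z(x)-1)^2\le e^{4\epsilon}-1.$$

Extend $Z$ linearly to distributions. As $Z(Q')\ge1/2$,

$$\mathcal H(\{i\})\le\mathbb E_o\frac{(Z(P')-Z(Q'))^2}{Z(Q')}\le\frac12\mathbb E_o(Z(P)-Z(Q))^2.$$

Take $\Phi_Q(x)=(Z(x)-1)/\sqrt{e^{4\epsilon}-1}$ in the $L^2$ space of this experiment, jointly with the random count $m$. Set it to zero unless $1\le m\le n/2$. This feature map does not depend on $P$. Averaging (13) over $m$ and applying Cauchy–Schwarz proves Theorem 3.

**Parities.** Choose $o=(0,0)$, which is consistent with every parity. Error below $1/24$ under $P_\theta^\circ$ implies error below $1/4$ under $P_\theta$. Theorem 3 and (11) give

$$\frac23\le4\cdot2^{-d}+O\big(n\sqrt{\log n}\,2^{-d/2}\big)+e^{-n/18}.$$

Learning parities requires $n=\Omega(d)$ even without privacy, so the last term tends to zero. Thus $n=\tilde\Omega(2^{d/2})$.

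For the upper bound, let every client check in during every round. It picks a uniform parity $\theta$ and reports $\theta$, together with a $1$-locally private randomized response indicating whether $\theta$ fits its example.

Shuffling $n$ reports of a discrete $1$-locally private randomizer has Rényi DP $O(1/n)$ at order $2$ [14]. A constant budget therefore permits $\Theta(n)$ rounds and $\Theta(n^2)$ reports.

Once $n\ge C_3\sqrt d\,2^{d/2}$ for a large enough constant $C_3$, Bernstein's inequality and a union bound estimate all $2^d$ empirical errors to within $1/200$ with high probability. By Hoeffding's inequality, these are within $1/200$ of the population errors. The parity with the smallest estimate then has error at most $1/50<1/24$. ∎
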